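# A Sharp Buffer-Size Threshold for Worst-Case Convergence of Generative Activation-Aided Asynchronous Split Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative activation-aided asynchronous split federated learning (GAS) keeps $C$ clients training at once, each for $E$ local steps, and replaces the client-side model by the average of every $Q$ uploaded models. Its client-side analysis accounts for asynchrony only through the maximum delay $\tau$. We study GAS with equal buffer sizes, $L$-smooth nonconvex losses and worst-case arrival orders, and find a threshold at $Q=C$.

For $2\le C\le Q$, the governing quantity is
$$\tau_{\rm eff}=\frac{\tau\,(C-1)^2}{Q\,(Q-C+1)}.$$
Under unbiased sampling that is independent of the arrival order, we bound the gradient of the whole model for constant learning rates up to order $1/(LE(1+\tau_{\rm eff}))$. Above order $1/(LE\tau_{\rm eff})$, GAS can fail with identical clients and exact gradients, which contradicts its stated client-side bound. For $\tau_{\rm eff}\ge1$, exact gradients, initial gap $\Delta$ and large $T$, the best worst-case rate over constant learning rates $\eta\le 1/L$ is $\Theta(L\Delta\tau_{\rm eff}/T)$.

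For $Q<C$, delays of order $C/Q$ can split the client-side model into two lineages that no single server-side model fits. This failure holds for every activation generator, every convex weighting of the buffered models, and every non-increasing, non-summable sequence of learning rates bounded by $1/(LE)$.

## Introduction

Split Federated Learning (SFL) (Thapa et al. 2022) places the first layers of a model on the clients and the remaining layers on a server. The two sides exchange activations and gradients at every local step, so one slow client can hold up a synchronous system many times per round.

GAS (Yang and Liu 2024) removes this waiting with two buffers. An activation buffer drives the server-side updates and is supplemented with generated activations. A model buffer collects client-side models and averages them when full. Theorem 1 of that paper treats each side with the other held fixed. For the client side, it allows a learning rate of order $1/(L\sqrt\tau)$ and has a noise term proportional to $\tau^2$. The authors conclude that a decaying learning rate mitigates stragglers.

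However, two features of the protocol are missing from this analysis. On one hand, the buffer averages whole models, so a late upload pulls the aggregate back toward an old starting point. On the other hand, all versions of the client-side model share one server-side model. If those versions drift apart, the server faces incompatible representations even when all clients hold the same data.

We determine how far the guarantee can be improved once both features are included. Our contributions are as follows:

- For $2\le C\le Q$ and unbiased sampling independent of the arrival order, we prove a joint bound for both sides of the model. The noise factor $\tau^2$ becomes $1+\tau(C-1)^2/Q^2$. The delay disappears from the bound when $Q\ge 2C\sqrt\tau$.
- We construct two-dimensional losses showing that our restriction on a constant learning rate is necessary, up to an absolute factor, whenever $\tau_{\rm eff}\ge1$. At $Q=C$, the optimal noiseless rate for large $T$ loses a factor of order $C$ even with equally fast clients.
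- For $Q<C$, we construct a noiseless failure with delay $O(C/Q)$. It cannot be repaired by generating activations, by convexly reweighting the buffered models, or by any non-increasing, non-summable learning rates bounded by $1/(LE)$.

## Related Works

### Split Federated Learning

Han et al. (2024) prove convergence bounds for synchronous SFL on heterogeneous data. GAS introduces the asynchronous protocol studied here. CoASFL (Cheng et al. 2026) observes that stale updates can cause model divergence in GAS. It analyzes a different protocol, in which all clients are synchronized at each round boundary.

### Asynchronous Federated Learning

FedAsync (Xie, Koyejo, and Gupta 2019) mixes an uploaded model into the current one, while FedBuff (Nguyen et al. 2022) adds buffered model differences. For asynchronous SGD, Koloskova, Stich, and Jaggi (2022) obtain a square-root dependence on the maximum delay with constant stepsizes. They and Mishchenko et al. (2022) remove that dependence with delay-adaptive stepsizes, and a recent preprint (arXiv:2612.47628) obtains delay-independent constant stepsizes. These SGD results concern stale gradients applied to the current model. For averaging of stale models, FedQS (Li et al. 2025) and FedRAW (Bajpai et al. 2026) give upper bounds with residual terms. We know of no earlier buffer-size threshold or matching lower bound for the GAS protocol.

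Several of our tools have earlier sources. The upper bound uses a damped form of perturbed iterate analysis (Mania et al. 2017; Stich and Karimireddy 2020). Our conservation identity is the preservation of averages familiar from gossip algorithms (Boyd et al. 2006). The condition $Q\ge C$ turns out to be quorum intersection (Gifford 1979). Fitting a smooth function around a prescribed trajectory is a standard route to lower bounds; see Drori and Shamir (2020).

## Proposed Construction

In this section, we specify the protocol and describe the arrival orders behind our examples.

### Preliminaries

The model is $\theta=(x,w)$, with client-side part $x$ and server-side part $w$. On a minibatch $\xi$, the client computes activations $a(x;\xi)$, and the loss is $f(\theta;\xi)=l(w;a(x;\xi))$, with labels suppressed. Let $F=\mathbb E f$ and assume $F(\theta_0)-\inf F\le\Delta$.

Clients have equal data sizes. Both buffers have capacity $Q$, as GAS recommends. The symbols $\lesssim$, $O$ and $\Theta$ hide absolute constants only.

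### Overall Structure

A *job* consists of receiving the current client-side model, making $E$ local steps, and uploading the result. Initially, $C$ jobs start from $x_0$.

- **Local step.** A client with local model $u$ uploads a batch of activations. It then sets $u\leftarrow u-\eta\nabla_x f(u,w;\xi)$, where $w$ is the server-side model at the time of the reply.
- **Server-side update.** When $Q$ batches are stored, and before replying to the last one, the server empties the activation buffer and sets
$$w\leftarrow w-\eta\Big(\frac1Q\sum_{i\in\text{buffer}}\nabla_w f(u_i,w;\xi_i)+\nu\Big).$$
Here $\nu$ is the change caused by generation. A *generator* is any causal, possibly randomized rule that appends activations. The bracket is then a weighted average of $\nabla_w l$ over real and generated activations.
- **Aggregation.** When $Q$ models are stored, their average becomes the current client-side model and the model buffer is emptied.
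- **Dispatch.** After each model upload, and after any aggregation it triggers, one new job starts.

Let $\theta_t=(x_t,w_t)$ be the model at aggregation $t$. A *schedule* is a deterministic order of all uploads. Job $j$ starts from $x_{p(j)}$ and is averaged into $x_{d(j)}$. We call $p(j)$ its parent and $d(j)-p(j)-1$ its delay. A job is *fresh* if its delay is zero and *late* otherwise. Define
$$S_t=\{j:p(j)<t<d(j)\},\qquad O_t=\{j:p(j)\le t<d(j)\}.$$

### Buffer-Induced Lineages

**Lemma 1.** *For $t\ge1$, we have $|S_t|=C-1$, and exactly $Q$ jobs have parent $t$. For $t\ge0$, we have $|O_t|=C+Q-1$. Up to relabeling jobs with the same parent, a schedule can use any $Q$ members of $O_t$ for aggregation $t+1$. It can also make every job perform all its steps immediately before its model upload.*

The proof is in Technical Appendix A.

The system therefore carries $C+Q-1$ models. Each aggregation replaces $Q$ of them by $Q$ copies of their average. Two such sets must intersect exactly when $2Q>C+Q-1$, that is, when $Q\ge C$. Below this threshold, the models can form two lineages that never meet. At or above it, consecutive aggregations share at least $Q-C+1$ models.

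For $2\le C\le Q$ and an integer delay bound $\tau\ge1$, we write
$$\beta=\frac{C-1}{Q},\qquad \delta=1-\beta,\qquad \tau_{\rm eff}=\frac{\tau\beta^2}{\delta}.$$

## Theoretical Analysis

In this section, we state the upper bound and then the lower bounds. We use the following assumptions.

**Assumption 1 (Smoothness).** Each $f(\cdot;\xi)$ has an $L$-Lipschitz gradient in $\theta$.

**Assumption 2 (Unbiased Sampling).** The data of different jobs and the random seed of the generator are mutually independent. Every minibatch satisfies $\mathbb E\nabla f(\theta;\xi)=\nabla F(\theta)$ and $\mathbb E\|\nabla f(\theta;\xi)-\nabla F(\theta)\|^2\le\sigma^2$ for all $\theta$.

Minibatches within a job may be dependent. Thus each job may draw one random client, and $\sigma^2$ covers both minibatch noise and data heterogeneity.

**Assumption 3 (Bounded Generation Effect).** Every server-side update satisfies $\mathbb E\|\nu\|^2\le\kappa^2$.

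Let $A_{t,s}$ be the weight with which a change made at aggregation $s\ge1$ reaches $x_t$ through averaging:
$$A_{t,s}=0\ \ (t<s),\qquad A_{s,s}=1,\qquad A_{t,s}=\frac1Q\sum_{d(j)=t}A_{p(j),s}\ \ (t>s).$$

**Lemma 2.** *Let $2\le C\le Q$ and let all delays be at most $\tau$. Then, for $t\ge s$,*
$$\Big|A_{t,s}-\frac1{1+\beta}\Big|\le\beta^{1+\lfloor (t-s)/\tau\rfloor},\qquad \sum_{r>s}|A_{r,s}-A_{r-1,s}|\le\frac\beta\delta .$$

The proof is in Technical Appendix B. Every update thus has the same eventual weight under every such schedule. This leads to our upper bound.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let Assumptions 1–3 hold, let $2\le C\le Q$, and let all delays be at most $\tau$. If $\lambda=\eta EL$ satisfies $\lambda(1+\tau_{\rm eff})\le c_0$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\lesssim\frac{\Delta}{\eta ET}+\frac{\lambda\sigma^2}{Q}+\lambda^2(1+\tau\beta^2)\sigma^2+\kappa^2 .\tag{1}$$

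The proof is in Technical Appendix C. Both sides of the model move during the analysis, and gradients need not be bounded. If $Q\ge2C\sqrt\tau$, then $\tau\beta^2\le\tau_{\rm eff}\le1/2$, so the delay affects only absolute constants.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $2\le C\le Q$ and $\eta EL\,\tau_{\rm eff}\ge c_1$. There are a loss with $x\in\mathbb R^2$, satisfying Assumptions 1–3 with $\sigma=\kappa=0$, and a schedule with maximum delay $\tau$, such that for every generator*
$$\|\nabla_xF(\theta_t)\|^2\ge\frac{c_2\,\delta\,\Delta}{\eta E\tau\ln(QE\tau)}\qquad\text{for all }t\ge0.\tag{2}$$
*For $\tau=1$, the schedule can be taken to be first-in-first-out.*

**Corollary 1.** *Let $2\le C\le Q$, $\tau_{\rm eff}\ge1$ and $T\ge Q^2E\tau^2\ln(QE\tau)$. Then*
$$\inf_{0<\eta\le1/L}\ \sup\ \frac1T\sum_{t<T}\|\nabla F(\theta_t)\|^2=\Theta\Big(\frac{L\Delta\,\tau_{\rm eff}}T\Big).$$
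*The supremum is over schedules with delays at most $\tau$ and instances satisfying Assumptions 1–3 with $\sigma=\kappa=0$.*

Both proofs are in Technical Appendix D. These results have two consequences.

First, the client-side bound of Yang and Liu (2024, Theorem 1) does not hold as stated. Take $E=1$, $Q=C$ and their learning rate $\eta=1/(20L\sqrt\tau)$. Without noise or heterogeneity, their bound tends to zero. Yet (2) applies once $\sqrt\tau\,(C-1)^2/C\ge20c_1$. Their proof expands $x_{t+1}-x_t$ as a sum of gradients, which omits the terms $x_{p(j)}-x_t$.

Second, a slowdown can occur without stragglers. Equally fast clients return in first-in-first-out order, so $\tau=1$. For $Q=C\ge3$, the rate in Corollary 1 is $\Theta(CL\Delta/T)$. For $Q=2C$, Theorem 1 gives $O(L\Delta/T)$, at only twice the number of uploads per aggregation.

We now turn to smaller buffers. Let $\eta_t$ be the learning rate between aggregations $t$ and $t+1$.

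**Theorem 3.** *There is an absolute constant $c_3>0$ with the following property. Let $1\le Q<C$. Let $(\eta_t)$ be positive and non-increasing, with $\eta_0\le1/(LE)$ and $\sum_t\eta_t=\infty$. There are a deterministic $L$-smooth loss on $\mathbb R^3$, shared by all clients, and a schedule with delays at most $3\lceil (C-1)/Q\rceil+6$, such that*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\|\nabla_wF(\theta_t)\|^2\ge c_3L\Delta .$$
*This holds for every realization of every generator. It also holds if averaging is replaced by any rule that returns a point in the convex hull of the $Q$ buffered models.*

The proof is in Technical Appendix E. In the example, the two lineages learn representations that differ by a shift. The server could compensate for either shift alone, but no $w$ is nearly stationary for both. Even exact knowledge of the current activation distribution does not help.

## Conclusion

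We located the worst-case threshold of GAS at $Q=C$. For $2\le C\le Q$ and $\tau_{\rm eff}\ge1$, the largest safe constant learning rate under our assumptions is $\Theta(1/(LE\tau_{\rm eff}))$. For $Q<C$ and the learning rates of Theorem 3, neither better generated activations nor better buffer weights restore a guarantee.

**Limitations:** Our lower bounds use constructed losses and deterministic schedules. We ran no experiments and make no claim about how often these failures occur in practice. Theorem 3 does not cover rules that mix in the current model or aggregate differences. Theorem 1 excludes speeds that are correlated with the data, and we do not claim that its noise terms are tight.

## Technical Appendix

### A. Proof of Lemma 1

Aggregation $t\ge1$ empties the model buffer just after one of the $C$ running jobs finishes. The other $C-1$ jobs form $S_t$. The model $x_t$ is dispatched after uploads $tQ,\dots,tQ+Q-1$, so it starts $Q$ jobs. The model $x_0$ starts $C+Q-1$ jobs. This gives the counts.

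To realize a chosen subset of $O_t$, first finish its members in $S_t$. Then finish the required number of jobs with parent $t$, one at a time. Such a job is running initially, and every upload that does not fill the buffer starts another, so one is always available. A job may remain idle until it is chosen. ∎

### B. Proof of Lemma 2

Fix $s$ and write $A_t=A_{t,s}$. For $t\ge s$, the set $O_t$ has two partitions:
$$O_t=S_t\cup\{p(j)=t\}=S_{t+1}\cup\{d(j)=t+1\}.$$
Summing $A_{p(j)}$ over each shows that $QA_t+\sum_{j\in S_t}A_{p(j)}$ is constant for $t\ge s$. Its value at $t=s$ is $Q$. Hence $a_t=A_t-1/(1+\beta)$ satisfies
$$a_t=-\frac1Q\sum_{j\in S_t}a_{p(j)}\qquad(t\ge s).$$
Every $j\in S_t$ has $t-\tau\le p(j)<t$, and $|a_p|\le1$ for $p<s$. Since $|S_t|/Q=\beta$, the first bound follows by induction.

Next let $D_t=|A_t-A_{t-1}|$. For $t>s$, telescoping gives
$$D_t\le\frac1Q\sum_{d(j)=t}\ \sum_{p(j)<r<t}D_r.$$
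Sum this over $s<t\le n$. Each $D_r$ appears at most $|S_r|=C-1$ times. Also $D_s=1$ and $D_r=0$ for $r<s$. Therefore $\sum_{s<t\le n}D_t\le\beta(1+\sum_{s<t\le n}D_t)$, which proves the second bound. ∎

### C. Proof of Theorem 1

**Notation.** Put $h=\eta E$ and $\mu=\lambda(1+\tau_{\rm eff})\le c_0\le1/32$. Write $\nabla_t=\nabla F(\theta_t)$ and $\mathcal G=\sum_{t<T}\mathbb E\|\nabla_t\|^2$. All second moments below are finite, by induction over the steps.

The index $i$ runs over the local steps of jobs with parent less than $T$. A step inherits $p(i)$ and $d(i)$ from its job. Write $\sum'_i=\frac1{QE}\sum_i$.

Define $g_i$ blockwise. Its $x$-block is the gradient used by the client in step $i$. Its $w$-block is $\nabla_wf(u_i,w;\xi_i)+\nu$, taken from the server-side update that consumes this batch. Decompose
$$g_i=\hat g_i+\epsilon_i,\qquad \hat g_i=\nabla f(\theta_{p(i)};\xi_i)=\nabla_{p(i)}+\zeta_i .$$
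Steps made after aggregation $T$ do not affect $\theta_0,\dots,\theta_T$. For them we instead set $g_i=\hat g_i$.

Let $B_{t,i}$ indicate that batch $i$ is consumed before aggregation $t$. For $t\le T$,
$$x_t=x_0-h\sum\nolimits'_iA_{t,d(i)}g_i^x,\qquad w_t=w_0-h\sum\nolimits'_iB_{t,i}g_i^w.\tag{3}$$
By aggregation $t$, between $tQE$ and $(tQ+C-1)E$ batches have been uploaded. So at least $(2Q-C+1)E\ge Q$ batches arrive between aggregations $t$ and $t+2$. It follows that $B_{t,i}=0$ for $t\le p(i)$ and $B_{t,i}=1$ for $t\ge d(i)+2$.

Give fresh jobs and their steps weight $\omega=1$, and late ones weight $\omega=\beta$. Define
$$\|v\|_*^2=\sum\nolimits'_i\omega_i\|v_i\|^2,\qquad m(J)=\frac1Q\sum_{j\in J}\frac1{\omega_j}.$$
Late jobs with $d(j)=t$ lie in $S_{t-1}$. Late jobs with $p(j)=t$ lie in $S_{t+1}$. Each of these two sets of jobs has at most $Q$ fresh members. Hence
$$m(S_t)\le1,\qquad m(\{d(j)=t\})\le2,\qquad m(\{p(j)=t\})\le2.\tag{4}$$

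**Descent of a virtual model.** Let $D$ multiply the $x$-block by $1/(1+\beta)$ and fix the $w$-block. Set $\hat G_t=\sum'_{p(i)=t}\hat g_i$, $\tilde\theta_0=\theta_0$, and
$$\tilde\theta_{t+1}=\tilde\theta_t-hD\hat G_t+\lambda r_t,\qquad r_t=\theta_t-\tilde\theta_t .$$
Let $\mathbb E_t$ condition on the generator's seed and the data of all jobs with parent less than $t$. These determine $\theta_t$ and $\tilde\theta_t$.

By Lemma 1 and Assumption 2, $\mathbb E_tD\hat G_t=M_t\nabla_t$ for a diagonal $M_t$ with entries in $[1/2,2]$. The conditional variance is at most $2\sigma^2/Q$. With $e_t=L\|r_t\|$, we obtain
$$\langle\nabla F(\tilde\theta_t),M_t\nabla_t-Lr_t\rangle\ge\tfrac12\|\nabla_t\|^2-3e_t\|\nabla_t\|-e_t^2\ge\tfrac14\|\nabla_t\|^2-10e_t^2,$$
$$\tfrac L2\mathbb E_t\|\tilde\theta_{t+1}-\tilde\theta_t\|^2\le h\lambda\big(4\|\nabla_t\|^2+e_t^2+\sigma^2/Q\big).$$
Apply the descent lemma, use $\lambda\le1/32$, and sum over $t$:
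$$\mathcal G\le\frac{8\Delta}h+88L^2\sum_{t<T}\mathbb E\|r_t\|^2+\frac{8T\lambda\sigma^2}Q.\tag{5}$$

**Distance to the virtual model.** For a sequence with $X_0=0$, define
$$(\mathcal HX)_t=\sum_{s=1}^t(1-\lambda)^{t-s}(X_s-X_{s-1})=X_t-\lambda\sum_{s<t}(1-\lambda)^{t-1-s}X_s.\tag{6}$$
The recursion for $\tilde\theta_t$ gives $r=\mathcal HX$ with $X_t=\theta_t-\theta_0+hD\sum_{s<t}\hat G_s$. Put $U_{t,i}=\mathbf 1[t>p(i)]$. By (3),
$$r_t=-h\sum\nolimits'_i\big[(\mathcal HK)_{t,i}\,g_i+(\mathcal HU)_{t,i}\,D\epsilon_i\big].\tag{7}$$
Here $K$ acts as $k^1+k^2$ on the $x$-block and as $k^3$ on the $w$-block, where
$$k^1_{t,i}=\Big(A_{t,d(i)}-\frac1{1+\beta}\Big)\mathbf 1[t\ge d(i)],\qquad k^2_{t,i}=-\frac{\mathbf 1[p(i)<t<d(i)]}{1+\beta},\qquad k^3=B-U.$$

For a scalar kernel $k$, define
$$\mathrm{row}(k)=\sup_t\sum\nolimits'_i\frac{|k_{t,i}|}{\omega_i},\quad \mathrm{col}(k)=\sup_i\sum_t|k_{t,i}|,\quad \mathrm{var}(k)=\sup_i\sum_t|k_{t,i}-k_{t-1,i}|.$$
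Cauchy–Schwarz gives
$$\sum_t\Big\|\sum\nolimits'_ik_{t,i}v_i\Big\|^2\le\mathrm{row}(k)\,\mathrm{col}(k)\,\|v\|_*^2.\tag{8}$$
The two forms in (6) give
$$\mathrm{row}(\mathcal Hk)\le2\,\mathrm{row}(k),\qquad \mathrm{col}(\mathcal Hk)\le\min\{2\,\mathrm{col}(k),\ \mathrm{var}(k)/\lambda\}.$$
We now bound $\Pi(k)=\lambda^2\,\mathrm{row}(\mathcal Hk)\,\mathrm{col}(\mathcal Hk)$ for each kernel.

- Lemma 2 and (4) give $\mathrm{row}(k^1)\le2\tau\beta/\delta$, $\mathrm{col}(k^1)\le\tau\beta/\delta$ and $\mathrm{var}(k^1)\le2\beta/\delta$. Thus
$$\Pi(k^1)\le8\lambda\tau_{\rm eff}\,\frac{\min\{\lambda\tau,1\}}\delta\le32\mu.$$
For the last step, use $1/\delta\le2$ if $\beta\le1/2$. Otherwise use $\lambda\tau/\delta=\lambda\tau_{\rm eff}/\beta^2\le4$.
- Each column of $k^2$ and $k^3$ is a multiple, of modulus at most one, of the indicator of an interval. Row $t$ involves only jobs in $S_t$ or with $d(j)\in\{t-1,t\}$. So $\mathrm{row}\le5$, $\mathrm{var}\le2$ and $\Pi\le20\mu$.
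- We have $(\mathcal HU)_{t,i}=(1-\lambda)^{t-p(i)-1}U_{t,i}$. By (4), $\Pi(U)\le2$.

The variables $\zeta_i$ of different jobs are uncorrelated in each block. To see this, condition on everything except the data of the job with the later parent, breaking ties arbitrarily. Jensen's inequality within each job then gives
$$\mathbb E\Big\|\sum\nolimits'_ik_{t,i}\zeta_i\Big\|^2\le\frac{\sigma^2}Q\sum\nolimits'_ik_{t,i}^2 .$$
The last sum is at most $\tau\beta^2/(1-\beta^2)\le\tau_{\rm eff}$ for $k^1$. It is at most $5$ for $k^2$ and $k^3$. By (6) and Minkowski's inequality, applying $\mathcal H$ multiplies these uniform bounds by at most four.

Substitute $g_i=\nabla_{p(i)}+\zeta_i+\epsilon_i$ into (7). Apply (8) to the first and last parts, using $\mathbb E\|\nabla_{p(\cdot)}\|_*^2\le2\mathcal G$. Since $\lambda^2(1+\tau_{\rm eff})\le\lambda$,
$$L^2\sum_{t<T}\mathbb E\|r_t\|^2\lesssim\mu\mathcal G+\frac{T\lambda\sigma^2}Q+\mathbb E\|\epsilon\|_*^2.\tag{9}$$

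**Gradient errors.** For $s<T$, let $\ell_s$ be the path length of $w$ between aggregations $s$ and $s+1$. Put $\ell_s=0$ for $s\ge T$. Batches consumed in this interval belong to jobs in $S_{s+1}$ or with $d(j)\in\{s-1,s,s+1\}$. By (4), these jobs have $m\le7$. Each batch is consumed once, so Cauchy–Schwarz gives
$$\sum_s\ell_s^2\le7h^2\|g\|_*^2.$$
By Assumption 1, a step made before aggregation $T$ satisfies
$$\|\epsilon_i\|^2\lesssim L^2\|u_i-x_{p(i)}\|^2+L^2\Big(\sum_{p(i)\le s<d(i)}\ell_s\Big)^2+\|\nu\|^2 .$$
Here $\|u_i-x_{p(i)}\|^2$ is at most $h^2$ times the mean of $\|g_{i'}\|^2$ over its job. The first term therefore contributes at most $\lambda^2\|g\|_*^2$ to the weighted sum.

For the second term, a given $s$ lies in $[p(j),d(j))$ for at most $Q$ fresh jobs. The late jobs with this property lie in $S_s\cup S_{s+1}$, so there are at most $2(C-1)$. Hence
$$\frac1Q\sum_j\omega_j\Big(\sum_{p(j)\le s<d(j)}\ell_s\Big)^2\le\big(1+2\beta^2(\tau+1)\big)\sum_s\ell_s^2 .$$
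Combining these estimates,
$$\mathbb E\|\epsilon\|_*^2\lesssim\lambda^2(1+\tau\beta^2)\big(\mathcal G+T\sigma^2+\mathbb E\|\epsilon\|_*^2\big)+T\kappa^2 .$$
Since $\lambda^2(1+\tau\beta^2)\le\mu\le c_0$, a small enough $c_0$ lets us absorb the last term in the bracket. Insert the result into (9) and then into (5). Absorbing the resulting $O(\mu)\mathcal G$ proves (1). ∎

### D. Proofs of Theorem 2 and Corollary 1

Take $a(x)=\phi(x)$ and $l(w;a)=a$. The server-side gradient vanishes for every activation, so generation has no effect and $F=\phi$. Put $N=E\tau$ and $H=\eta N$.

It suffices to construct $\phi$ with smoothness $O(\delta/(H\beta^2))$ such that, for all $t$,
$$\frac{\|\nabla\phi(x_t)\|^2}{\phi(x_0)-\inf\phi}\gtrsim\frac{\delta}{H\ln(QN)}.\tag{10}$$
Indeed, $\delta/(H\beta^2)=1/(\eta E\tau_{\rm eff})\le L/c_1$. The rescaling $\phi\mapsto s^2\phi(\cdot/s)$, $x_0\mapsto sx_0$ preserves the smoothness and (10), and can make the gap equal to $\Delta$.

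**Schedule.** For each $k\ge0$, hold $C-1$ jobs with parent $k\tau$ until aggregation $(k+1)\tau+1$. All other jobs are fresh. Lemma 1 permits this, and the maximum delay is $\tau$. For $\tau=1$, first-in-first-out order produces exactly this pattern.

Let $G(x)=x-\eta\nabla\phi(x)$, $a_k=x_{k\tau+1}$ and $b_k=G^E(x_{k\tau})$. Then
$$a_0=b_0=G^E(x_0),\qquad b_{k+1}=G^N(a_k),\qquad a_k=\delta b_k+\beta b_{k-1}\ \ (k\ge1).\tag{11}$$
Call the $N$ steps from $a_k$ to $b_{k+1}$ *phase $k$*. Every $x_t$ with $t\ge1$ lies in some phase.

**Case $\delta\ge1/12$: a chain of arches.** Each phase will descend along an arch. Averaging will then move the model to the high-loss end of the next arch.

Consider
$$q(y,z)=\frac{(1-2^{1/N})y^2+(1-2^{-1/N})z^2}{2\eta},\qquad\gamma(s)=(2^s,2^{1-s}).$$
A gradient step on $q$ maps $\gamma(s)$ to $\gamma(s+1/N)$. The Hessian eigenvalues have modulus in $[1/(2H),1/H]$. Since $\|\gamma(s)\|\ge2$, we have $\|\nabla q(\gamma(s))\|\ge1/H$.

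Under the similarity $X=y-z$, $Y=3-y-z$, the arc $\gamma([0,1])$ becomes
$$Y=3-\sqrt{X^2+8}\ \ge\ \frac{1-|X|}6,\qquad|X|\le1 .$$
Its height above its chord is therefore at least one sixth of the horizontal distance to the nearer endpoint.

Prescribe $b_k=(k,0)$, $a_0=b_0$, and $a_k=(k-\beta,0)$ for $k\ge1$. Let $T_k$ be the similarity that maps $\gamma(0)$ to $a_k$ and $\gamma(1)$ to $b_{k+1}$, with the arc above the axis for even $k$ and below it for odd $k$. Its ratio $\rho_k$ lies in $[1/\sqrt2,\sqrt2]$. Set
$$q_k=\rho_k^2\,q\circ T_k^{-1},\qquad \Gamma_0=T_0\gamma([-1,1]),\qquad \Gamma_k=T_k\gamma([0,1])\ \ (k\ge1).$$

We claim that these curves are at least $\beta/156$ apart. Non-consecutive arches have a horizontal gap of at least $\delta$. The extra piece $T_0\gamma([-1,0])$ has nonpositive first coordinate, so it is also at least $\delta$ from the other arches.

Now take points at distance $\varepsilon$ on consecutive arches. They lie on opposite sides of the axis, so both heights are at most $\varepsilon$. Each point is therefore horizontally within $6\varepsilon$ of an endpoint of its own arch. Endpoints of different consecutive arches are at least $\min\{\beta,\delta\}\ge\beta/12$ apart. Hence $13\varepsilon\ge\beta/12$, as claimed.

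By mollifying indicators of neighborhoods, choose smooth cutoffs $\chi_k$ with values in $[0,1]$ that equal one near $\Gamma_k$ and are supported within $\beta/400$ of it. They can be chosen with $\|\nabla\chi_k\|\lesssim1/\beta$ and $\|\nabla^2\chi_k\|\lesssim1/\beta^2$. Let
$$\phi=\sum_k\chi_kq_k,\qquad x_0=T_0\gamma(-1/\tau).$$
The supports are disjoint. On each of them, $q_k$ and its first two derivatives are $O(1/H)$. Therefore $|\phi|\lesssim1/H$ and $\|\nabla^2\phi\|\lesssim1/(H\beta^2)\lesssim\delta/(H\beta^2)$.

The prescribed points solve (11), and every iterate lies on some $\Gamma_k$. Thus $\|\nabla\phi(x_t)\|^2\ge1/(2H^2)$, which gives (10).

**Case $\delta<1/12$: two weakly coupled lineages.** Here the lineages will stay on opposite slopes of a hill.

Write $x=(y,z)$. Put $g=\delta/H$ and $\Lambda=1/(1-6\delta)\le2$. Define $\ell$ by $(1+\eta\ell)^N=\Lambda$. From $\ln\Lambda\le\ell H\le\Lambda-1$, we get $6g\le\ell\le12g$ and $\eta\ell\le1$.

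Let $\rho$ be the positive root of $\rho^2=\Lambda(\beta-\delta\rho)$. Clearly $\rho\le\sqrt\Lambda$. Also $\rho>1+\delta$, because
$$(1+\delta)^2(1-6\delta)<1-2\delta-\delta^2=\beta-\delta(1+\delta).$$
Set
$$n=\Big\lceil\frac{\ln(N^2/\delta^3)}{\ln\rho}\Big\rceil,\qquad\varepsilon=\rho^{-n},\qquad r=\frac{\delta^2}N.$$
Then $\varepsilon\le\eta gr$ and $n\delta\lesssim\ln(N/\delta)$. Define $\phi=R(y)+W(z)+V_1(x)+V_2(x)$ as follows.

- $R'=-g$ for $y\le(n+1)\delta$. It rises linearly to zero over the next unit interval and then stays zero.
- $W'=-\psi$, where $\psi$ is odd and piecewise linear. It takes the values $0,2\ell,g,g,0$ at $z=0,2,4,5,6$ and vanishes beyond $6$. It is $\ell$-Lipschitz.
- $V_m(x)=v_m\,(z-z(P_m))\,\chi((x-P_m)/r)$. Here $\chi$ is a fixed smooth cutoff, equal to one near the origin and supported in the open unit disc. The parameters are
$$P_1=(-\delta/N,0),\quad P_2=(0,\varepsilon),\quad v_1=-\frac\varepsilon\eta,\quad v_2=(1+\eta\ell)\Big(1+\frac\rho\Lambda\Big)\frac\varepsilon\eta .$$

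Start from $x_0=(-E\delta/N,0)$. Since $|v_m|\le4gr$, the smoothness is $O(g)$, as required. The initial gap is $O(g\ln(N/\delta))$.

On the linear part of $R$, each step increases $y$ by $\delta/N$. At $P_m$, the gradient of $V_m$ is $(0,v_m)$, which does not affect $y$. Hence $y(b_0)=0$, $y(b_1)=\delta$ and $y(a_1)=\delta^2$. All points in phases $k\ge1$ then have $y\ge\delta^2$. So $V_m$ affects only the step taken from $P_m$.

The step from $P_1$ gives $b_0=P_2$. The step from $P_2$ gives $z=-(1+\eta\ell)\rho\varepsilon/\Lambda$. After $N-1$ further steps, $z(b_1)=-\rho\varepsilon$.

Let $\Psi$ be the $N$-fold iterate of $z\mapsto z+\eta\psi(z)$. It is odd and nondecreasing, and $\Psi(z)=\Lambda z$ whenever $|\Lambda z|\le2$. By (11), $Z_k=(-1)^kz(b_k)$ satisfies
$$Z_0=\varepsilon,\qquad Z_1=\rho\varepsilon,\qquad Z_{k+1}=\Psi(\beta Z_{k-1}-\delta Z_k).$$
Thus $Z_k=\rho^{k-n}$ for $k\le n+1$. In particular, $Z_n,Z_{n+1}\in[1,5]$.

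If $Z_{k-1},Z_k\in[1,5]$, the argument of $\Psi$ lies in $[1-6\delta,5-6\delta]$. We have $\Psi(1-6\delta)=1$ and $\Psi(5-6\delta)=5-5\delta$. So $Z_{k+1}\in[1,5]$ as well.

Consequently, every phase $k\ge n+1$ has $|z|\in[1/2,5]$, where $|\partial_z\phi|\ge g$. At $x_0$ and in phases $k\le n$, we have $y\le(n+1)\delta$, so $|\partial_y\phi|=g$. Hence $\|\nabla\phi(x_t)\|\ge g$ for all $t$. Since $\delta\ge1/Q$, this gives (10) and proves Theorem 2. ∎

**Proof of Corollary 1.** The upper bound is (1) with $\lambda=c_0/(1+\tau_{\rm eff})$. For the lower bound, note that $\tau_{\rm eff}\le Q\tau\le T$.

Suppose $\eta EL\tau_{\rm eff}\ge c_1$. Since $\eta\le1/L$ and $\delta\ge1/Q$, the right side of (2) is at least
$$\frac{c_2L\Delta}{QE\tau\ln(QE\tau)}\ge\frac{c_2L\Delta\,\tau_{\rm eff}}T.$$

Otherwise, take a one-dimensional $\phi$ with $x_0=0$ and $\phi'=-g$ up to $x=g\eta ET$. Let $\phi'$ then rise to zero with slope $L$ and stay zero. Choose $g$ by $g^2(\eta ET+1/(2L))=\Delta$, so that the gap is $\Delta$. Under any schedule, $x_t\le g\eta Et$. Thus for $t<T$ the squared gradient equals $g^2\gtrsim L\Delta\tau_{\rm eff}/T$. ∎

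### E. Proof of Theorem 3

We construct a loss $f_0$ with smoothness at most $L_0$ and gap at most $\Delta_0$, for absolute constants $L_0\ge2$ and $\Delta_0$. The required loss is $(\Delta/\Delta_0)f_0(s\theta)$ with $s^2=L\Delta_0/(L_0\Delta)$. This multiplies squared gradients by $L\Delta/(L_0\Delta_0)$ and corresponds to running $f_0$ with rates $\eta_tL/L_0$. We may therefore work with $f_0$ and assume $\eta_tE\le1/2$.

**Schedule.** Divide $O_0$ into a group $\mathcal A$ of $C-1\ge Q$ jobs and a group $\mathcal B$ of $Q$ jobs. Each aggregation uses the $Q$ oldest jobs of one group. The jobs started from that aggregate join the same group.

Let $k=\lceil(C-1)/Q\rceil+2$. Aggregations $1,\dots,k$ use $\mathcal A$, and aggregations $k+1,\dots,2k$ use $\mathcal B$. Later aggregations alternate, starting with $\mathcal A$. Every job makes its steps immediately before its upload. Lemma 1 permits this schedule.

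A job is used within $k-2$ aggregations of its own group, so $d(j)-p(j)\le3k$. This gives the delay bound. Exactly $E$ server-side updates occur between consecutive aggregations. Every reply to a job of aggregation $t$ is sent after between $(t-1)E$ and $tE$ server-side updates.

**Loss.** Choose two odd functions:

- $\psi$ is Lipschitz, compactly supported, nonnegative on $[0,\infty)$, and equal to the identity on $[0,3]$. Let $W'=-\psi$.
- $\alpha$ is smooth, with $\alpha=0$ on $[0,1]$, $\alpha=\pi/4$ on $[3,\infty)$, and $0\le\alpha'\le1/2$.

The client sends $a=x\in\mathbb R$. The server-side model is $w=(\varphi,v)$, with loss
$$l(\varphi,v;a)=W(a)+\cos(\varphi+\alpha(a))-\tanh v-\varepsilon\chi(v)\tanh a .$$
All parameters start at zero.

To define $\chi$, let $v^{(m)}$ be the value of $v$ after $m$ gradient steps on $-\tanh v$, using the server's learning rates. This sequence is strictly increasing. Choose a smooth, compactly supported $\chi$ that is locally constant at every $v^{(m)}$, with
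$$\chi(v^{(m)})=\begin{cases}1,&m<kE,\\-1,&kE<m<2kE,\\0,&m=kE\text{ or }m\ge2kE.\end{cases}$$
Take $\varepsilon>0$ so small that the last term of $l$ and its Hessian are bounded by one. The smoothness and gap are then bounded by absolute constants.

At $v=v^{(m)}$, we have $\partial_vl=-\operatorname{sech}^2v$ for every activation. So the actual run follows the sequence $v^{(m)}$ under every generator.

**The lineages separate.** A client step adds the learning rate times
$$\psi(x)+\alpha'(x)\sin(\varphi+\alpha(x))+\varepsilon\chi(v)\operatorname{sech}^2x .$$
For every $\varphi$, the first two terms sum to at least $x/2$ on $[0,3]$ and are nonnegative beyond $3$. Jobs in $\mathcal A$ only see $\chi\ge0$. Their models therefore stay nonnegative, and local steps never decrease them.

The jobs of aggregations $2,\dots,k-1$ see $\chi=1$, so they all return strictly positive models. These $k-2$ aggregations replace every member of $\mathcal A$. From then on, all starting models in $\mathcal A$ are positive, under any convex aggregation rule.

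For $t\ge k$, let $M_t>0$ be the minimum of $3$ and the starting models of the jobs in $O_t\cap\mathcal A$. It is nondecreasing. Within $3k$ aggregations, every such job is replaced by a descendant that has undergone at least one more step. Hence
$$M_{t+3k}\ge\min\{3,(1+\eta_{t+3k}/2)M_t\}.$$
The rates are non-increasing and non-summable, so their sum along an arithmetic progression diverges. Thus $M_t=3$ eventually.

The same argument with signs reversed applies to $\mathcal B$. Its jobs only see $\chi\le0$, and they see $\chi=-1$ in aggregations $k+2,\dots,2k-1$. Its starting models are eventually at most $-3$.

**The server cannot fit both.** For large $t$, $\alpha(x_t)$ alternates between $\pi/4$ and $-\pi/4$. Since $|\partial_\varphi l|\le1$ for every activation, every generator gives $|\varphi_{t+1}-\varphi_t|\le\eta_tE\le1/2$.

Now $\sin^2(\varphi+\pi/4)+\sin^2(\varphi-\pi/4)=1$ for all $\varphi$, and $\sin^2$ is 1-Lipschitz. Therefore, for all large $t$,
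$$|\partial_\varphi f_0(\theta_t)|^2+|\partial_\varphi f_0(\theta_{t+1})|^2\ge\tfrac12 .$$
The lower limit of the average is at least $1/4$. This proves the theorem with $c_3=1/(4L_0\Delta_0)$. ∎
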